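\documentclass[letterpaper,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\xs}{x^\star}
\newcommand{\us}{u^\star}
\newcommand{\tx}{\tilde x}
\newcommand{\bd}{\bar\delta_{\tilde d}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{\LARGE\bf Exponential Trajectory Tracking under Learned Dynamics and Matched Uncertainty: Contraction Metrics and the Number of State Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

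\begin{abstract}
We study trajectory tracking for smooth nonlinear systems with a matched, state-dependent uncertainty. The desired trajectory is planned with a learned model that admits a control contraction metric of rate $\lambda$, and it leaves margins to the state and input constraints. Zhao et al.\ gave an exponential error bound for a controller that observes the state continuously. We obtain that bound, with an arbitrarily small constant added to its prefactor, from piecewise-constant inputs and isolated, inexact state readings, and without the Killing condition on the metric. The initial state must be known, and the clock period and sensor error must decrease exponentially. To converge at rate $\beta\le\lambda$, the controller takes $O(e^{\beta t/(s+1)})$ readings by time $t$ if the uncertainty lies in a known H\"older class of order $s\ge1$, with an extra polynomial factor when $\beta=\lambda$. It takes only $O(t^p)$ readings if the uncertainty lies in a known class of analytic functions of $p$ variables. We also prove worst-case lower bounds for deterministic self-triggered controllers with the same sensors, which match except for a polynomial factor in the H\"older case with $\beta=\lambda$. They hold for every such plant and every nondegenerate class, provided that the plan keeps moving (H\"older case) or is sufficiently rich (analytic case).
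\end{abstract}

\begin{IEEEkeywords}
Robust control; contraction metrics; learning-based control; self-triggered sampling; fundamental limits
\end{IEEEkeywords}

\section{Introduction}

An autonomous system that plans with a learned model relies on feedback to absorb the errors of that model. Feedback in turn relies on state measurements, which arrive at discrete instants and with finite precision. It is therefore natural to ask whether an exponential tracking guarantee survives sampling, and how many measurements it costs. We answer both questions for systems with matched uncertainty and a control contraction metric (CCM). The cost is governed by the smoothness of the uncertainty as a function of the state.

\subsection{Related Work}

{\it Contraction-based control} originates in \cite{lohmiller,manchester}, and \cite{manchester} includes a sampled-data controller for exactly known dynamics. For uncertain dynamics, robust designs give invariant tubes \cite{singh,lakshmanan}, while adaptive designs give asymptotic convergence for parametric \cite{lopez} or kernel-based \cite{boffi} uncertainties. Exponential convergence under Lipschitz matched uncertainty was obtained through disturbance estimation in \cite{zhao22}. The closest result to ours is \cite[Theorem~1]{zhao}, which adds learned dynamics and enforces state and input constraints. It needs the state at all times, and its authors point out that sampling can compromise the guarantee.

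{\it Sampled-data robust control} usually gives a residual error. With sampling period $h$, sliding mode designs attain boundary layers of order $h^2$ \cite{su} or $h^3$ \cite{nguyen}. The higher order relies on smoothness of the disturbance in time. This is unavailable here, since the uncertainty evaluated along a trajectory is in general only Lipschitz in time. Sampled and event-triggered funnel controllers \cite{lanza,schaa} enforce tubes whose radius stays away from zero. The self-triggered scheme of \cite{wakaiki} converges exponentially, for known dynamics.

{\it Learning with selected data} is used in event-triggered Gaussian process control \cite{umlauft,dai}, which economizes on training points while the state is still monitored. Episodic learning with vanishing tracking error is studied in \cite{lederer}. Separately, {\it entropy methods} bound the data rates needed for exponential stabilization or estimation with known dynamics \cite{colonius,liberzon}, and for estimation under unknown inputs \cite{sibai}.

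{\it Statement of Contributions}: Theorem~\ref{thm:main} gives a sampled controller that respects the constraints and ensures
\[
\norm{x(t)-\xs(t)}\le\sqrt{\alpha_2/\alpha_1}\,\norm{x_0-\xs(0)}e^{-\lambda t}+\eta e^{-\beta t}
\]
for any $\beta\in(0,\lambda]$ and any small $\eta>0$. Here $\alpha_1,\alpha_2$ bound the metric, and the first term is the bound of \cite{zhao}. The theorem assumes a known initial state, margins to the constraints, and exponentially improving clock and sensor resolution. It goes beyond \cite{zhao} in three ways.
\begin{enumerate}[label=(\roman*)]
\item Continuous observation is replaced by $O(e^{\beta t/(s+1)})$ readings for a known H\"older class of order $s$, with an extra polynomial factor if $\beta=\lambda$. For a known analytic class in $p$ variables, $O(t^p)$ readings suffice. The uncertainty class of \cite{zhao} is the case $s=1$.
\item The metric need not satisfy the Killing condition.
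\item The input margin reserved for the uncertainty falls from at least $1+2\sqrt m$ times the model error bound, where $m$ is the number of inputs, to any amount exceeding that bound.
\end{enumerate}
Theorem~\ref{thm:lower} gives the corresponding lower bounds for deterministic self-triggered controllers. It applies to every plant of the form considered, provided that the uncertainty class is nondegenerate and the plan is moving (H\"older case) or rich (analytic case). We know of no earlier matching bounds on the number of state readings in this problem.

Several ingredients are borrowed. Sliding along a nominal closed-loop trajectory is the idea of integral sliding mode control \cite{utkin}, and the change of variables that removes the Killing condition is in the spirit of Goh's transformation \cite{goh}. Requesting data when a least-squares width is large comes from selective sampling \cite{cesa}, and the determinant argument comes from linear bandits \cite{abbasi,russac}. The lower bounds use packings of the type in \cite{kolmogorov} and the adversary argument of \cite{traub}.

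{\it Notations}. We write $\norm{\cdot}$ for the Euclidean or induced norm, and $\ball(y,a)$ for the closed ball with center $y$ and radius $a$. Further, $\langle X\rangle\triangleq X+X^\top$, $\norm{y}_M^2\triangleq y^\top My$, $\partial_yM$ is the derivative of $M$ along $y$, $B^\dagger$ is the pseudoinverse of $B$, and $\mathbf e_1$ is the first unit vector. The letters $C$ and $c$ denote positive constants that may change from line to line. In the proofs, they and the constants in $O(\cdot)$ depend only on the model, the metric, the constraint sets, the uncertainty class, and the numbers $\lambda,\beta,\mu$ below, unless stated otherwise.

\section{Preliminaries and Problem Setting}

The plant is
\begin{equation}\label{eq:plant}
\dot x=F(x,u)\triangleq f(x)+B(x)(u+d(x)),\qquad x(0)=x_0,
\end{equation}
with constraints $x\in\X\subset\R^n$ and $u\in\U\subset\R^m$. The set $\X$ is compact, and $\U$ is compact and convex. The known functions $f$ and $B=[b_1,\dots,b_m]$ are $C^2$ near $\X$, where $B$ has full column rank. The function $d$ is unknown.

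\subsection{Learned Dynamics and Uncertainty Classes}

Let $\hat d$ be a model of $d$, obtained by any method, that is $C^1$ near $\X$. The choice $\hat d=0$ is allowed. Set $\tilde d\triangleq d-\hat d$ and
\[
F_l(x,u)\triangleq f(x)+B(x)(u+\hat d(x)).
\]

\begin{assumption}\label{as:d}
For known constants $L_d$ and $\bd$, the function $d$ is $L_d$-Lipschitz on $\X$, and $\norm{\tilde d}\le\bd$ on $\X$. In addition, one of the following holds with known parameters.
\begin{enumerate}[leftmargin=3.5em]
\item[$(\mathrm H_s)$] Here $s\ge1$. For every $a\in\X$ there is a polynomial $\pi_a$ of degree less than $s$, with coefficients of norm at most $H$, such that $\norm{d(x)-\pi_a(x)}\le H\norm{x-a}^s$ on $\X$.
\item[$(\mathrm A_p)$] Here $p\ge1$, and $d(x)=g(Px)$ for a matrix $P$ with $P\X\subset[-1,1]^p$. The function $g$ is real on this cube, and holomorphic with $\norm g\le H$ on $E_\omega^p$. The set $E_\omega\subset\mathbb C$ is the open ellipse with foci $\pm1$ whose semi-axes sum to $\omega>1$.
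\end{enumerate}
We denote by $\D$ the set of all $d$ with these properties.
\end{assumption}

\begin{remark}
The first sentence of Assumption~\ref{as:d}, which is also assumed in \cite{zhao}, implies $(\mathrm H_1)$ with $\pi_a=d(a)$. By Taylor's theorem, $(\mathrm H_s)$ holds for functions of H\"older class $s$ on a convex neighborhood of $\X$.
\end{remark}

\subsection{Problem Setting}

A {\it plan} is a pair $(\xs,\us)$ on $[0,\infty)$ with $\us$ continuous and $\dot x^\star=F_l(\xs,\us)$. A {\it reading} at time $t$ returns $x(t)$ with an arbitrary error of norm at most $\varsigma(t)$.

A {\it sampled controller} knows the model, the plan, $x_0$ and $\D$. At time $0$ and after each reading, it selects the time of the next reading and a measurable $\U$-valued input to be applied until then. These choices are deterministic functions of the readings so far, and only finitely many readings may occur in bounded time. Thus the controller is self-triggered: nothing observes the state between readings. Let $N(t)$ be the number of readings in $[0,t]$. Our goals are
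\begin{enumerate}[label=(\roman*)]
\item to construct a sampled controller that keeps $x(t)\in\X$ and drives $x-\xs$ to zero exponentially, uniformly over $\D$, and
\item to determine how fast $N(t)$ has to grow.
\end{enumerate}

\subsection{CCM for the Learned Dynamics}

\begin{assumption}\label{as:ccm}
There are $\alpha_1,\alpha_2,\lambda>0$ and a symmetric matrix function $M$, of class $C^2$ near $\X$, such that on $\X\times\U$ we have $\alpha_1I\le M\le\alpha_2I$ and
\begin{equation}\label{eq:ccm}
\delta_x^\top MB=0\ \Rightarrow\ \delta_x^\top G\delta_x\le0,\qquad
G(x,u)\triangleq\Big\langle M\frac{\partial F_l}{\partial x}\Big\rangle+\partial_{F_l}M+2\lambda M .
\end{equation}
\end{assumption}

\begin{remark}
The strong CCM of \cite{zhao} satisfies \eqref{eq:ccm} with $f$ in place of $F_l$, together with the Killing condition $\langle M\frac{\partial b_j}{\partial x}\rangle+\partial_{b_j}M=0$. It then satisfies \eqref{eq:ccm} for every $\hat d$. Indeed, replacing $f$ by $F_l$ only adds $\langle MB\frac{\partial\hat d}{\partial x}\rangle$, whose quadratic form vanishes when $\delta_x^\top MB=0$.
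\end{remark}

Let $\kappa\ge0$ be the least constant such that
\begin{equation}\label{eq:kappa}
\delta_x^\top G\delta_x\le2\kappa\norm{B^\top M\delta_x}\,\norm{\delta_x}_M
\quad\text{on }\operatorname{int}(\X)\times\U,\text{ for all }\delta_x .
\end{equation}
To see that it is finite, write $\delta_x=\xi+B\sigma$ with $\sigma=(B^\top MB)^{-1}B^\top M\delta_x$. Then $\xi^\top MB=0$, so \eqref{eq:ccm} gives $\delta_x^\top G\delta_x\le C\norm\sigma\norm{\delta_x}$.

Let $\mathtt d(x,y)$ be the infimum of the $M$-lengths of paths from $x$ to $y$ in $\operatorname{int}(\X)$. Set $\ell(t)\triangleq\mathtt d(\xs(0),x_0)e^{-\lambda t}$. Given $\mu>0$, $\beta\in(0,\lambda]$ and $\eta\in(0,1]$, we require the plan to satisfy, for all $t\ge0$,
\begin{align}
\ball\big(\us(t),\ \kappa\ell(t)+\bd+\mu\big)&\subset\U,\label{eq:cu}\\
\ball\big(\xs(t),\ \ell(t)/\sqrt{\alpha_1}+\eta e^{-\beta t}\big)&\subset\X.\label{eq:cx}
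\end{align}
Since $\norm{x_0-\xs(0)}\le\ell(0)/\sqrt{\alpha_1}$, the segment from $\xs(0)$ to $x_0$ then lies in $\operatorname{int}(\X)$. Hence
\begin{equation}\label{eq:ell}
\ell(0)\le\sqrt{\alpha_2}\,\norm{x_0-\xs(0)}.
\end{equation}

\subsection{Regression with Computable Error Bounds}\label{sec:reg}

The controller learns $d$ online by least squares with a forgetting factor $q\in(0,1)$ and a noise scale $\nu>0$. Consider data $(\Psi_k,y_k)$, $k=1,\dots,K$, where $\Psi_k$ has $D$ columns and $\norm{\Psi_k}\le1$. Define
\[
J_K(\theta)\triangleq\norm\theta^2+\frac{1-q}{\nu^2}\sum_{k=1}^Kq^{K-k}\norm{y_k-\Psi_k\theta}^2,\qquad
S_K\triangleq I+\frac{1-q}{\nu^2}\sum_{k=1}^Kq^{K-k}\Psi_k^\top\Psi_k .
\]
Let $\hat\theta_K$ minimize $J_K$, and call $w_K(\Psi)\triangleq\norm{\Psi S_K^{-1/2}}$ the {\it width} of $\Psi$. We drop the index $K$ when the current data are meant.

\begin{lemma}\label{lem:reg}
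\begin{enumerate}[label=(\alph*)]
\item The width is $1$-Lipschitz, and $\norm{\Psi(\theta-\hat\theta)}\le w(\Psi)\sqrt{J(\theta)}$ for all $\Psi$ and $\theta$.
\item Let $\delta>0$ satisfy $\iota\triangleq\log(1+(1-q)\delta^2/\nu^2)\ge2D\log(1/q)$. If $w_{k-1}(\Psi_k)\ge\delta$ for all but at most $K_0$ indices $k\le K$, then
\[
K\le2K_0+2D\log(1+\nu^{-2})/\iota .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from $S\ge I$ and $J(\theta)=J(\hat\theta)+\norm{\theta-\hat\theta}_S^2$. For (b), the inequality $S_k\ge q\big(S_{k-1}+(1-q)\nu^{-2}\Psi_k^\top\Psi_k\big)$ gives
\[
\det S_k\ge q^D\big(1+(1-q)\nu^{-2}w_{k-1}(\Psi_k)^2\big)\det S_{k-1}.
\]
Since $S_0=I$ and $S_K\le(1+\nu^{-2})I$, taking logarithms and summing yields $(K-K_0)\iota\le K\iota/2+D\log(1+\nu^{-2})$.
\end{proof}

\section{Sampled Contraction Control Under Learned Dynamics}

The controller has three parts. A guide trajectory starts at $x_0$ and converges to the plan. A predictor estimates the state and requests a reading when its width becomes large. A saturated feedback acts on the estimate and holds the plant near the guide.

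\subsection{A Feasible Guide Trajectory for the True System}

\begin{lemma}\label{lem:guide}
Under Assumption~\ref{as:ccm}, \eqref{eq:cu} and \eqref{eq:cx}, there is a solution of $\dot r=F_l(r,u_r)$, $r(0)=x_0$, with $u_r$ measurable, such that
\[
\norm{r(t)-\xs(t)}\le\ell(t)/\sqrt{\alpha_1},\qquad\norm{u_r(t)-\us(t)}\le\kappa\ell(t),\qquad t\ge0 .
\]
\end{lemma}

\begin{proof}
We combine the path-integral feedback of \cite{manchester} with the viability theorem \cite[Section~3.3]{aubin}, which states the following. Let $\mathcal F$ be a bounded, upper semicontinuous map with nonempty compact convex values on a closed subset $\mathcal K$ of a Euclidean space. Suppose each $y\in\mathcal K$ has a $v\in\mathcal F(y)$ with $\operatorname{dist}(y+hv,\mathcal K)=o(h)$ as $h\downarrow0$. Then from every point of $\mathcal K$, the inclusion $\dot y\in\mathcal F(y)$ has a solution that remains in $\mathcal K$ on $[0,\infty)$.

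Take
\[
\mathcal K=\{(t,x):t\ge0,\ \mathtt d(\xs(t),x)\le\ell(t)\},\qquad
\mathcal F(t,x)=\{1\}\times F_l\big(x,\ball(\us(t),\kappa\ell(t))\big).
\]
By \eqref{eq:cx}, paths from $\xs(t)$ of length at most slightly above $\ell(t)$ stay in a compact subset of $\operatorname{int}(\X)$. Hence $\mathcal K$ is closed. Moreover, for $(t,x)\in\mathcal K$ there is a shortest path $\gamma:[0,1]\to\operatorname{int}(\X)$ from $\xs(t)$ to $x$, with constant speed $\norm{\gamma'}_M=l\le\ell(t)$. Define $k:[0,1]\to\R^m$ by $k(0)=0$ and
\[
k'=-\kappa l\,B^\top M\gamma'/\norm{B^\top M\gamma'},
\]
with $k'=0$ where the denominator vanishes. Then $\norm k\le\kappa\ell(t)$, so $\us(t)+k\in\U$.

Consider the path $\gamma_h=\gamma+hF_l(\gamma,\us(t)+k)$. By \eqref{eq:kappa}, the derivative of its Riemannian energy at $h=0$ is
\[
\int_0^1\big(\gamma'^\top G\gamma'-2\lambda l^2+2\gamma'^\top MBk'\big)\le-2\lambda l^2 .
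\]
Its length is therefore at most $l(1-\lambda h)+o(h)\le\ell(t+h)+o(h)$; if $l=0$, it is a constant path. It starts at $\xs(t+h)+o(h)$. Prepend a segment from $\xs(t+h)$ and cut off any length in excess of $\ell(t+h)$. This shows that $(t+h,\gamma_h(1))$ is within $o(h)$ of $\mathcal K$, so the viability theorem provides $r$. The input $u_r$ is measurable because $B$ has full column rank.
\end{proof}

Fix such a guide. It depends only on known data, and $\dot r$ is uniformly bounded. With the unknown input $u^\circ\triangleq u_r-\tilde d(r)$, the guide solves the true dynamics, and \eqref{eq:cu} and \eqref{eq:cx} give
\begin{equation}\label{eq:guide}
\dot r=F(r,u^\circ),\qquad\ball(u^\circ(t),\mu)\subset\U,\qquad\ball(r(t),\eta e^{-\beta t})\subset\X .
\end{equation}

\subsection{Self-Triggered State Prediction}

Consider an {\it epoch} $[T,T+\Delta]$, where $\Delta\ge1$ is an integer. It is divided by clock ticks $t_i=T+i\tau$, where $\tau\triangleq1/\lceil1/\nu\rceil$, and arbitrary inputs $u_i\in\U$ are held on $[t_i,t_{i+1})$. The regression of Section~\ref{sec:reg} starts with no data and models $d(x)$ as $\Phi(x)\hat\theta$. From an estimate $z_i$ of $x(t_i)$, the predictor forms the Euler step
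\begin{equation}\label{eq:euler}
z_i^+=z_i+\tau\big(f(z_i)+B(z_i)(u_i+\Phi(z_i)\hat\theta)\big).
\end{equation}
We say that a predictor has {\it accuracy} $\epsilon$ if $\tau\le\epsilon$ and if $\norm{z_i-x(t_i)}\le\epsilon$ whenever
\begin{equation}\label{eq:inside}
\ball(x(t),\epsilon)\subset\X\quad\text{for all }t\in[T,t_i].
\end{equation}
The counts in the next two lemmas apply when this inclusion holds throughout the epoch.

{\it Predictor for $(\mathrm H_s)$.} Let $\Phi(x)\theta$ be the $\R^m$-valued polynomial of degree less than $s$ with coefficient vector $\theta\in\R^D$. For a small timeout $h>0$, set
\[
\nu=h^{s+1},\qquad q=2^{-2s-1},\qquad\delta=2q^{-D}\nu .
\]
Take $z_0$ to be a reading, and set $\Psi=0$. In step $i$, compute \eqref{eq:euler} and add $\tau B(z_i)\Phi(z_i)$ to $\Psi$. Then proceed as follows.
\begin{itemize}
\item If $w(\Psi)<\delta$ and the last reading precedes $t_{i+1}$ by less than $h$, set $z_{i+1}=z_i^+$.
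\item Otherwise, take $z_{i+1}$ to be a reading at $t_{i+1}$, append the datum $(\Psi,\ z_{i+1}-z_i^++\Psi\hat\theta)$, and reset $\Psi$ to $0$.
\end{itemize}

\begin{lemma}\label{lem:H}
Let Assumption~\ref{as:d} hold with $(\mathrm H_s)$. There is $C_1\ge1$ such that the following holds for $\epsilon\le c$ and $C_1h^{s+1}=\epsilon$. If the reading errors are at most $\epsilon/C_1$, the predictor has accuracy $\epsilon$ and takes at most $C\Delta\epsilon^{-1/(s+1)}$ readings.
\end{lemma}

\begin{proof}
Call the interval between consecutive readings a {\it run}. A run lasts at most $h+\tau\le2h$, so $\norm\Psi\le1$ for small $h$. Suppose for now that $\nu\le\epsilon\le h^s$ and that the reading errors are at most $\nu$. We argue by induction on the ticks. Assume that all estimates up to $z_i$ have error at most $\epsilon$, so that they lie in $\X$ by \eqref{eq:inside}.

For a run that starts at tick $a$ and contains step $i$, and for any $\theta$,
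\begin{multline}\label{eq:run}
x(t_{i+1})-z_i^+-\Psi(\theta-\hat\theta)=\big(x(t_a)-z_a\big)+\sum_{l=a}^i\int_{t_l}^{t_{l+1}}\big[F(x(t),u_l)-F(z_l,u_l)\big]dt\\
+\tau\sum_{l=a}^iB(z_l)\big(d(z_l)-\Phi(z_l)\theta\big).
\end{multline}
Here $\hat\theta$ is the estimate used during that run. The first two terms on the right have total norm at most $\nu+Ch(\epsilon+\tau)\le C\nu$.

Let $\theta$ be the coefficient vector of the polynomial in $(\mathrm H_s)$ centered at the true state at the start of the {\it current} run. Number the runs backward, with $j=0$ for the current one. The estimates in run $j$ are within $C(j+1)h$ of the center. For that run, the last term in \eqref{eq:run} is therefore at most $C(j+1)^s\nu\le C2^{js}\nu$.

Datum $k$ comes from run $j=K-k+1$. Its residual $y_k-\Psi_k\theta$ equals the left side of \eqref{eq:run} at the end of that run, plus a reading error. Consequently,
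\[
J(\theta)\le C+C\sum_{j\ge0}(4^sq)^j\le C .
\]
In the current run, the width was below $\delta$ before the last increment, so $w(\Psi)\le\delta+C\tau\le C\nu$. Lemma~\ref{lem:reg}(a) and \eqref{eq:run} now give $\norm{x(t_{i+1})-z_i^+}\le C_1\nu$, with $C_1\ge1$ independent of $h$ and $\epsilon$. Choose $h$ so that $C_1\nu=\epsilon$. Then $\nu\le\epsilon\le h^s$ for small $\epsilon$, and the induction closes.

At most $\Delta/h$ runs end by timeout, and all other completed runs end with $w(\Psi)\ge\delta$. Since $(1-q)\delta^2/\nu^2\ge q^{-2D}$, Lemma~\ref{lem:reg}(b) bounds the number of readings by $1+2\Delta/h+C\log(1/h)\le C\Delta/h$.
\end{proof}

{\it Predictor for $(\mathrm A_p)$.} Expand $g=\sum_\alpha g_\alpha\mathsf T_\alpha$ in tensor Chebyshev polynomials. Cauchy's estimates, applied after the Joukowski substitution in each variable, give $\norm{g_\alpha}\le2^pH\omega^{-|\alpha|}$. Set $\nu=\epsilon^2$, $\bar k=\lceil2\log(1/\nu)/\log\omega\rceil$, and
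\[
\Phi(x)\theta=c_0\sum_{|\alpha|\le\bar k}\omega^{-|\alpha|/2}\,\mathsf T_\alpha(Px)\,\theta_\alpha,\qquad\theta_\alpha\in\R^m .
\]
On the cube, $|\mathsf T_\alpha|\le1$ and $\mathsf T_\alpha$ is $|\alpha|^2$-Lipschitz. We can thus fix $c_0>0$, independently of $\epsilon$, so that $\norm\Phi\le1$ and $\Phi$ is $1$-Lipschitz on $\X$. Truncating the expansion gives $\theta^\circ\in\R^D$ with
\begin{equation}\label{eq:cheb}
\norm{\theta^\circ}\le C,\qquad\max_{\X}\norm{d-\Phi\theta^\circ}\le C\nu,\qquad D\le C\log^p(1/\epsilon).
\end{equation}
Let $q=D/(D+1)$ and $h\in(0,1]$. Step $i$ is a {\it probe} if $i=0$, if the last probe began at least $h$ earlier, or if $w(\Phi(z_i))>\epsilon$. A probe takes a reading $\bar x$ at $t_i$ and a reading $z_{i+1}$ at $t_{i+1}$, and appends the datum
\begin{equation}\label{eq:label}
\Psi=\Phi(\bar x),\qquad y=B^\dagger(\bar x)\Big(\frac{z_{i+1}-\bar x}{\tau}-f(\bar x)\Big)-u_i .
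\end{equation}
The first reading also serves as $z_0$. In every other step, $z_{i+1}=z_i^+$. The label $y$ is a one-step analogue of the disturbance estimate in \cite{zhao22,zhao}.

\begin{lemma}\label{lem:A}
Let Assumption~\ref{as:d} hold with $(\mathrm A_p)$. There is a constant $h$ such that the following holds for $\epsilon\le c$. If the reading errors are at most $\epsilon^4$, the predictor has accuracy $\epsilon$ and takes at most $C(\Delta+\log^p(1/\epsilon))$ readings.
\end{lemma}

\begin{proof}
We again use induction, so that all earlier estimates and readings lie in $\X$. As $\nu/2\le\tau\le\nu$, each label satisfies $\norm{y-d(\bar x)}\le C(\tau+\nu^2/\tau)\le C\nu$. With \eqref{eq:cheb}, this gives $J(\theta^\circ)\le C$. In a step that is not a probe, Lemma~\ref{lem:reg}(a) then yields $\norm{d(z_i)-\Phi(z_i)\hat\theta}\le C\epsilon$, and hence
\[
\norm{z_{i+1}-x(t_{i+1})}\le(1+C\tau)\norm{z_i-x(t_i)}+C\tau\epsilon .
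\]
A string of such steps lasts at most $h$ and starts with an error of at most $\epsilon^4$. The error is therefore at most $C_2(h\epsilon+\epsilon^4)$, with $C_2\ge1$ independent of $h$. For $h=1/(8C_2)$ and small $\epsilon$, this is at most $\epsilon/4$, which closes the induction.

At a probe we thus have $\norm{\bar x-z_i}\le\epsilon/2$. If the width triggered the probe, then $w(\Phi(\bar x))\ge\epsilon/2$. At most $1+\Delta/h$ probes have another cause. With $\delta=\epsilon/2$ and $\epsilon$ small, \eqref{eq:cheb} gives
\[
\iota=\log\Big(1+\frac1{4(D+1)\epsilon^2}\Big)\ge\log\frac1\epsilon\ge2\ge2D\log\frac1q .
\]
Since $\log(1+\nu^{-2})\le5\log(1/\epsilon)$, Lemma~\ref{lem:reg}(b) bounds the number of probes by $2(1+\Delta/h)+10D$. Each probe takes two readings.
\end{proof}

\subsection{Feedback from Predicted States}

In this subsection, $B$ and $M$ without arguments are evaluated at $r(t)$. Let $B^\sharp(t)\triangleq(B^\top MB)^{-1}B^\top M$, and define
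\[
\rho(t)\triangleq\frac{c_\rho\,\eta\,e^{-\beta t}}{\chi(t)},\qquad
\chi(t)\triangleq\begin{cases}1,&\beta<\lambda,\\(1+t)^2,&\beta=\lambda.\end{cases}
\]
With $\operatorname{Proj}_\U$ denoting the Euclidean projection onto $\U$, the input held on $[t_i,t_{i+1})$ is
\begin{equation}\label{eq:law}
u_i=\operatorname{Proj}_\U\Big(\us(t_i)-\frac{B^\sharp(t_i)(z_i-r(t_i))}{\rho(t_i)}\Big).
\end{equation}

\begin{lemma}\label{lem:fb}
Let Assumptions~\ref{as:d} and \ref{as:ccm}, \eqref{eq:cu} and \eqref{eq:cx} hold, and put $\tx\triangleq x-r$. There are constants $\eta_0,c_\rho\in(0,1/2]$ with the following property. Suppose that $\eta\le\eta_0$, that $\norm{\tx(t)}\le\frac12\eta e^{-\beta t}$ on $[0,t^*]$, and that every tick $t_i<t^*$ satisfies
\begin{equation}\label{eq:tick}
t_{i+1}-t_i\le\rho(t_{i+1}),\qquad\norm{z_i-x(t_i)}\le\rho(t_{i+1}).
\end{equation}
Then \eqref{eq:law} ensures $\norm{\tx(t)}\le\frac14\eta e^{-\beta t}$ on $[0,t^*]$.
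\end{lemma}

\begin{proof}
Differential relations below hold almost everywhere, and the constants do not depend on $c_\rho$ or $\eta$. Define
\[
v=u_r+\hat d(r),\quad\tilde u=u+d(x)-v,\quad
\Gamma(a)=\sum_{j=1}^ma_j\frac{\partial b_j}{\partial x}(r),\quad
A=\frac{\partial f}{\partial x}(r)+\Gamma(v).
\]
The signals $v$ and $\tilde u$ are bounded, and $\tilde u=u-u^\circ+O(\norm{\tx})$. By \eqref{eq:guide}, the segment from $r$ to $x$ lies in $\X$. Taylor's theorem gives
\begin{equation}\label{eq:err}
\dot{\tx}=A\tx+B\tilde u+\Gamma(\tilde u)\tx+O(\norm{\tx}^2).
\end{equation}

{\it Actuated directions.} Let $\sigma=B^\sharp\tx$. Since $B^\sharp$ is Lipschitz in $t$ and $B^\sharp B=I$,
\begin{equation}\label{eq:sig}
\dot\sigma=\tilde u+O(\norm{\tx})=u-u^\circ+O(\norm{\tx}).
\end{equation}
Let $t\in[t_i,t_{i+1})$ and $\hat\sigma=B^\sharp(t_i)(z_i-r(t_i))$. By \eqref{eq:tick} and $|\dot\rho|\le(\lambda+2)\rho$, we have $\hat\sigma=\sigma(t)+O(\rho(t))$ and $\rho(t_i)\le C\rho(t)$. For every $u'\in\U$, the variational inequality of the projection gives
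\[
\hat\sigma^\top(u_i-u')\le\rho(t_i)\,(\us(t_i)-u_i)^\top(u_i-u')\le C\rho(t).
\]
If $\sigma\ne0$, then \eqref{eq:guide} allows $u'=u^\circ-\mu\sigma/\norm\sigma$, so that $\sigma^\top(u_i-u^\circ)\le-\mu\norm\sigma+C_3\rho$. Together with \eqref{eq:sig}, this yields
\[
\tfrac12\tfrac{d}{dt}\norm\sigma^2\le-(\mu-C\eta)\norm\sigma+C_3\rho .
\]
Choose $\eta_0$ so small that $C\eta\le\mu/2$ and $4C_3|\dot\rho|/\mu\le\mu/4$. Wherever $\norm\sigma\ge4C_3\rho/\mu$, we then have $\frac d{dt}\norm\sigma\le-\mu/4\le4C_3\dot\rho/\mu$. As $\sigma(0)=0$, it follows that $\norm\sigma\le4C_3\rho/\mu$ on $[0,t^*]$.

{\it Unactuated directions.} The term $\Gamma(\tilde u)\tx$ in \eqref{eq:err} is of first order in $\tx$, because $\tilde u$ need not be small. We remove it by setting $\zeta=\tx-\Gamma(\sigma)\tx$. By \eqref{eq:sig} and $\sigma=O(\rho)$,
\[
\tfrac d{dt}\big(\Gamma(\sigma)\tx\big)=\Gamma(\dot\sigma)\tx+O(\rho)=\Gamma(\tilde u)\tx+O(\rho+\norm{\tx}^2).
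\]
Hence $\dot\zeta=A\tx+B\tilde u+O(\rho+\norm{\tx}^2)$. Let $\Pi=I-BB^\sharp$ and $\xi=\Pi\zeta$. Both $\tx$ and $\zeta$ equal $\xi+O(\rho)$, and $\Pi B=0$. Therefore
\[
\dot\xi=(\dot\Pi+\Pi A)\xi+O(\rho+\norm{\tx}^2).
\]
We have $B^\sharp\xi=0$ and $\xi^\top MB=0$. The first identity shows that $\dot\Pi\xi$ lies in the range of $B$. The second then gives $\xi^\top M\dot\Pi\xi=0$ and $\xi^\top M\Pi=\xi^\top M$. Thus
\[
\tfrac d{dt}\norm\xi_M^2=\xi^\top\big(\dot M+\langle MA\rangle\big)\xi+O\big(\norm\xi(\rho+\norm{\tx}^2)\big).
\]
Now $G(r,u_r)=\dot M+\langle M(A+B\frac{\partial\hat d}{\partial x})\rangle+2\lambda M$, with $u_r\in\U$. By \eqref{eq:ccm}, the first term on the right is at most $-2\lambda\norm\xi_M^2$. Moreover, $\norm{\tx}^2\le Ce^{-\beta t}(\norm\xi+\rho)$. The Lipschitz function $W=\norm\xi_M$ therefore satisfies
\[
\dot W\le(-\lambda+Ce^{-\beta t})W+C\rho,\qquad W(0)=0 .
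\]
Since $e^{-\beta t}$ is integrable, Gr\"onwall's inequality and the choice of $\chi$ give
\[
W(t)\le C\int_0^te^{-\lambda(t-t')}\rho(t')\,dt'\le Cc_\rho\eta e^{-\beta t}.
\]
Finally, $\norm{\tx}\le C(W+\rho)\le Cc_\rho\eta e^{-\beta t}$, and we choose $c_\rho$ so that $Cc_\rho\le1/4$.
\end{proof}

\subsection{Guaranteed Trajectory Tracking from Sampled Measurements}

Combining the three parts gives the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:d} and \ref{as:ccm} hold. Let the plan satisfy \eqref{eq:cu} and \eqref{eq:cx} for some $\mu>0$, $\beta\in(0,\lambda]$ and $\eta\in(0,1]$. There are constants $c,C>0$, independent of the plan, $x_0$ and $\eta$, and a sampled controller with piecewise-constant input, such that the following holds. Suppose that the sensor error satisfies
\begin{equation}\label{eq:sensor}
\varsigma(t)\le\begin{cases}
c\,\eta e^{-\beta t}/\chi(t)&\text{under }(\mathrm H_s),\\
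\exp\big(-C(1+t+\log(1/\eta))\big)&\text{under }(\mathrm A_p).
\end{cases}
\end{equation}
Then, for every $d\in\D$ and all $t\ge0$, we have $u(t)\in\U$, $x(t)\in\X$, and
\begin{equation}\label{eq:track}
\norm{x(t)-\xs(t)}\le\frac{\ell(t)}{\sqrt{\alpha_1}}+\eta e^{-\beta t}
\le\sqrt{\frac{\alpha_2}{\alpha_1}}\,\norm{x_0-\xs(0)}e^{-\lambda t}+\eta e^{-\beta t}.
\end{equation}
Moreover,
\begin{equation}\label{eq:count}
N(t)\le\begin{cases}
C\big(\chi(t)e^{\beta t}/\eta\big)^{1/(s+1)}&\text{under }(\mathrm H_s),\\
C\big(1+t+\log(1/\eta)\big)^p&\text{under }(\mathrm A_p).
\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
Decrease $\eta_0$, if necessary, so that Lemma~\ref{lem:H} or \ref{lem:A} applies to every $\epsilon\le\eta_0$. Replacing $\eta$ by $\min\{\eta,\eta_0\}$ only changes the constants, so we may assume $\eta\le\eta_0$.

Divide time into epochs $[T_j,T_{j+1}]$ of length $\Delta_j$, with $T_0=0$. Under $(\mathrm H_s)$, take $\Delta_j=1$. Under $(\mathrm A_p)$, take $\Delta_j=2^j\lceil1+\log(1/\eta)\rceil$. In epoch $j$, run the corresponding predictor with accuracy $\epsilon_j=\rho(T_{j+1})$, and apply \eqref{eq:law}. All quantities between readings are computed internally, so this is a sampled controller.

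Under $(\mathrm H_s)$, we have $\rho(t)\le C\epsilon_j$ in epoch $j$. Under $(\mathrm A_p)$, we have $\Delta_j=T_j+\Delta_0$ and $T_{j+1}\le2\Delta_j$, and hence $\log(1/\epsilon_j)\le C\Delta_j$. In both cases, \eqref{eq:sensor} with suitable constants provides the precision that the predictor requires.

We have $\tx(0)=0$. Suppose there is a first time $t^*$ at which $\norm{\tx(t^*)}=\frac12\eta e^{-\beta t^*}$. Up to that time, \eqref{eq:guide} gives $\ball(x(t),\rho(t))\subset\X$. Hence \eqref{eq:inside} holds, the closed loop is well defined, and the predictor ensures \eqref{eq:tick}. Lemma~\ref{lem:fb} then gives $\norm{\tx(t^*)}\le\frac14\eta e^{-\beta t^*}$, a contradiction. Thus $\norm{\tx(t)}<\frac12\eta e^{-\beta t}$ and $x(t)\in\X$ for all $t$. The bound \eqref{eq:track} follows from Lemma~\ref{lem:guide} and \eqref{eq:ell}, and $u(t)\in\U$ by construction.

It remains to sum the readings over the epochs with $T_j\le t$. Under $(\mathrm H_s)$, Lemma~\ref{lem:H} gives
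\[
N(t)\le C\big(\chi(t+1)/\eta\big)^{1/(s+1)}\sum_{0\le j\le t}e^{\beta(j+1)/(s+1)}.
\]
Under $(\mathrm A_p)$, Lemma~\ref{lem:A} gives $N(t)\le C\sum_{T_j\le t}\Delta_j^p\le C(t+\Delta_0)^p$. These imply \eqref{eq:count}.
\end{proof}

\begin{remark}
With $\beta=\lambda$, \eqref{eq:track} is the bound of \cite[Theorem~1]{zhao} with $\eta$ added to the prefactor. If \eqref{eq:ell} is strict, a small $\eta$ recovers that bound exactly. Section~\ref{sec:ex} shows that $\eta$ cannot be removed in general.
\end{remark}

\subsection{Lower Bounds on the Number of Readings}

Call $\D$ {\it nondegenerate} if some $d_0$ satisfies Assumption~\ref{as:d} with constants strictly smaller than $L_d$, $\bd$ and $H$. Call $\xs$ {\it moving} if there is $a\in(0,1]$ such that $\xs([t-1,t])$ has diameter at least $a$ for all $t\ge1$. Under $(\mathrm A_p)$, call $\xs$ {\it rich} if there is $\Lambda>1$ such that
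\begin{equation}\label{eq:rich}
\max_{y\in\mathbb C^p,\ |y_j|\le\omega}|\pi(y)|\le\Lambda^k\max_{t'\in[t-1,t]}|\pi(P\xs(t'))|
\end{equation}
for all $t\ge1$, all $k\ge1$, and all real polynomials $\pi$ of degree less than $k$ in each variable. Section~\ref{sec:ex} constructs a rich periodic plan for every $p$. From here on, constants may also depend on $\xs$ and $d_0$.

\begin{theorem}\label{thm:lower}
Consider any plant \eqref{eq:plant}, a nondegenerate class $\D$, and a Lipschitz curve $\xs$ in $\X$. Suppose a sampled controller with sensor error level $\varsigma(t)>0$ ensures
\[
x(t)\in\X,\qquad\norm{x(t)-\xs(t)}\le\E(t)\triangleq Re^{-\beta t},\qquad t\ge0,
\]
for all $d\in\D$ and all admissible reading errors. Let $N^*(t)$ be the worst-case value of $N(t)$, and let $b(t)\triangleq\sup_{t'\le t}\log(2+\E(t')/\varsigma(t'))$. There is $c>0$, independent of the controller, $R$ and $\varsigma$, such that for all $t\ge1$ with $\E(t)\le c$,
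\[
N^*(t)\ge\frac c{b(t)}\cdot\begin{cases}
\E(t)^{-1/(s+1)}&\text{under $(\mathrm H_s)$, if $\xs$ is moving},\\
\log^{p+1}(1/\E(t))&\text{under $(\mathrm A_p)$, if $\xs$ is rich}.
\end{cases}
\]
\end{theorem}

\begin{proof}
Fix $t$, and write $\E=\E(t)$. We may assume that $N^*(t)$ and $b(t)$ are finite. For a scalar function $\phi$ on $\X$, define
\[
[\phi]\triangleq\max_{t-1\le t_1\le t_2\le t}\Big|\int_{t_1}^{t_2}\phi(\xs(t'))\,dt'\Big| .
\]

{\it Counting records.} Let a reading at time $t'$ round $x(t')$ to the nearest point of the grid $\xs(t')+(\varsigma(t')/\sqrt n)\mathbb Z^n$. This error is admissible. Because $x(t')$ is within $\E(t')$ of $\xs(t')$, the reading has at most $e^{Cb(t)}$ possible values. The earlier readings determine the time of the next one. Hence there are at most $e^{Cb(t)N^*(t)}$ possible records of readings on $[0,t]$.

{\it Equal records.} Suppose $d_0+\phi\mathbf e_1$ and $d_0+\phi'\mathbf e_1$ lie in $\D$ and produce the same record. They then receive the same input on $[0,t]$. On $[t-1,t]$, their trajectories $x$ and $x'$ are within $e^\beta\E$ of $\xs$. Since $B^\dagger(\xs(\cdot))$ is Lipschitz, on that interval
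\[
\tfrac d{dt'}\big[B^\dagger(\xs)(x-x')\big]=(\phi-\phi')(\xs)\,\mathbf e_1+O(\E).
\]
Integration gives
\begin{equation}\label{eq:same}
[\phi-\phi']\le C_4\E .
\end{equation}

{\it Test spaces.} Let $\V$ be a finite-dimensional space of functions with a norm $|\cdot|_\V$, and let $\vartheta>0$. Suppose that for all $\phi\in\V$,
\begin{equation}\label{eq:test}
|\phi|_\V\le1\ \Rightarrow\ d_0+\phi\mathbf e_1\in\D,\qquad\text{and}\qquad[\phi]\ge\vartheta|\phi|_\V .
\end{equation}
By \eqref{eq:same}, the records partition the unit ball of $\V$ into sets of diameter at most $C_4\E/\vartheta$. Comparing volumes, we obtain
\begin{equation}\label{eq:vol}
Cb(t)N^*(t)\ge\dim\V\cdot\log\frac{\vartheta}{C_4\E}.
\end{equation}

{\it Case $(\mathrm H_s)$.} Since $\xs$ is moving, there is an affine function $y(x)$ with unit gradient such that $y(\xs)$ takes the values $0$ and $a$ on $[t-1,t]$. Fix a smooth nonzero $\varphi\ge0$ supported in $(0,1)$. For an integer $k\ge1$ and $l=a/k$, let $\V$ consist of the functions
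\[
\phi(x)=c_1l^s\sum_{j=0}^{k-1}\theta_j\,\varphi(y(x)/l-j),\qquad|\phi|_\V=\max_j|\theta_j| .
\]
Let $|\phi|_\V\le1$ and $\bar s=\lceil s\rceil-1$. The derivatives of $\phi$ of order $i\le\bar s+1$ are bounded by $Cc_1l^{s-i}$. Thus $\phi$, its Lipschitz constant, and the coefficients of its Taylor polynomials of degree $\bar s$ at points of $\X$ are all bounded by $Cc_1$. The Taylor remainder at distance $h$ is at most
\[
Cc_1\min\{l^{s-\bar s-1}h^{\bar s+1},\ l^{s-\bar s}h^{\bar s}\}\le Cc_1h^s .
\]
By nondegeneracy, a small constant $c_1$ gives the first part of \eqref{eq:test}.

For the second part, choose $j$ with $|\theta_j|=|\phi|_\V$. On some subinterval of $[t-1,t]$, the signal $y(\xs)$ crosses $[jl,(j+1)l]$ without leaving it. Its speed is bounded, so the integral of $\varphi(y(\xs)/l-j)$ over this subinterval is at least $cl$. Hence \eqref{eq:test} holds with $\vartheta=ck^{-(s+1)}$. Take the largest $k$ with $\vartheta\ge2C_4\E$. For small $\E$, we have $\dim\V=k\ge c\E^{-1/(s+1)}$, and \eqref{eq:vol} gives the claim.

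{\it Case $(\mathrm A_p)$.} Let $\V$ consist of the functions $\phi(x)=\pi(Px)$, with $\pi$ as in \eqref{eq:rich}. By richness, $\phi$ determines $\pi$, so $\dim\V=k^p$. Let $|\phi|_\V$ be the left side of \eqref{eq:rich} divided by a small constant $c_1$. The polydisc in \eqref{eq:rich} contains $E_\omega^p$, and Cauchy's estimates bound the gradient of $\pi$ on the cube. This gives the first part of \eqref{eq:test}.

If $|\phi|_\V=1$, then $|\phi(\xs)|$ reaches $c_1\Lambda^{-k}$ on $[t-1,t]$. The signal $\phi(\xs)$ is $C$-Lipschitz, so it keeps its sign and half of this magnitude for a time at least $c\Lambda^{-k}$. Hence \eqref{eq:test} holds with $\vartheta=c\Lambda^{-2k}$. For $k=\lfloor\log(1/\E)/(4\log\Lambda)\rfloor$, we get $\vartheta/(C_4\E)\ge c\E^{-1/2}$. For small $\E$, the claim follows from \eqref{eq:vol}.
\end{proof}

\subsection{Discussions}

{\it Sharpness.} Take equality in \eqref{eq:sensor}, and suppose that the hypotheses of both theorems hold with $R=\ell(0)/\sqrt{\alpha_1}+\eta$. Up to constant factors, the bounds compare as follows as $t\to\infty$.
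\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c|c}
Case&$b(t)$&Necessary readings&Sufficient readings\\\hline
$(\mathrm H_s)$, $\beta<\lambda$&$1$&$e^{\beta t/(s+1)}$&$e^{\beta t/(s+1)}$\\
$(\mathrm H_s)$, $\beta=\lambda$&$\log t$&$e^{\lambda t/(s+1)}/\log t$&$t^{2/(s+1)}e^{\lambda t/(s+1)}$\\
$(\mathrm A_p)$, $\beta\le\lambda$&$t$&$t^p$&$t^p$
\end{tabular}
\end{center}
In particular, for the Lipschitz class of \cite{zhao} and a moving plan, the optimal growth exponent at rate $\lambda$ is exactly $\lambda/2$. The finer sensor in the analytic case is also needed: if $b(t)$ is bounded, a rich plan forces at least $ct^{p+1}$ readings.

{\it Input margin.} In \cite{zhao}, the margin consists of a nominal feedback effort plus $\bd+2\bar\delta_{\rm de}(t)$, where the estimation error bound satisfies $\bar\delta_{\rm de}(t)\ge\sqrt m\,\bd$. A second condition there reserves room for the whole of $d$. Condition \eqref{eq:cu} reserves only $\bd+\mu$ for the uncertainty, with $\mu>0$ arbitrary.

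For the nominal effort we use $\kappa\ell(t)$ rather than the eigenvalue formula quoted in \cite[Lemma~2]{zhao}, because that formula can be too small. For example, let $M=I$, $B=[0,1]^\top$ and $\hat d=0$, and let $f$ be linear with $G=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. The formula gives half the distance to the plan. However, at an error $(\delta_1,\delta_2)$ with $\delta_1\delta_2>0$, the minimum-norm feedback has magnitude $|\delta_1|$. The correct constant in this example is $\kappa=1$.

{\it Limitations.} The savings concern sensor readings only. The clock rate and the gain in \eqref{eq:law} grow without bound, and we claim no robustness to input delay. Compared with \cite{zhao}, we assume $C^2$ data and need the extra state clearance $\eta e^{-\beta t}$. Lemma~\ref{lem:guide} is an existence statement about the known model, and we do not analyze the cost of computing the guide.

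\section{An Analytical Example}\label{sec:ex}

This section shows that rich plans exist, and that exact readings need not reduce the count. Let $n=m=p+1$ and
\begin{equation}\label{eq:int}
\dot x=u+d(x),\qquad\X=[-1,1]^n,\qquad\hat d=0,\qquad Px=(x_2,\dots,x_n).
\end{equation}
Assumption~\ref{as:ccm} holds with $M=I$ and any $\lambda$. For positive $L_d$, $\bd$ and $H$, the class $\D$ is nondegenerate with $d_0=0$.

\subsection{A Rich Periodic Plan}

We adapt Schoenberg's curve \cite{schoenberg}; see \cite{diederich} for the related fact that a smooth curve can be non-pluripolar. Let $Q=2^{p+1}$ and $a=1/(2Q)$. Let $\psi:\R\to[0,1]^p$ be smooth and $1$-periodic, and equal to the $j$th vertex of $[0,1]^p$ on $[2j/Q,(2j+1)/Q]$ for $0\le j<2^p$. Define
\[
y^\star(t)=\sum_{i\ge1}a^i\psi(Q^{i-1}t),\qquad\xs=(0,y^\star),\qquad\us=\dot x^\star .
\]
Since $aQ<1$, the curve $y^\star$ is $C^1$, and it lies in $[0,1/7]^p$. Conditions \eqref{eq:cu} and \eqref{eq:cx} hold for $x_0=\xs(0)$, $\eta\le1/2$, and a sufficiently large box $\U$.

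\begin{lemma}
This plan is moving and rich.
\end{lemma}

\begin{proof}
Let $t=\sum_i2j_iQ^{-i}$ with $0\le j_i<2^p$. The fractional part of $Q^{i-1}t$ lies in $[2j_i/Q,(2j_i+1)/Q]$, so $\psi(Q^{i-1}t)$ is vertex $j_i$. Hence, in each period and for every $l$, the curve $y^\star$ visits every point of $\mathcal C_l^p$, where
\[
\mathcal C_l=\Big\{\sum_{i=1}^l\varepsilon_ia^i:\ \varepsilon_i\in\{0,1\}\Big\}.
\]
In particular, the plan is moving.

Let $k=2^l$ and $y\in\mathcal C_l$. Exactly $2^{l-i}$ points of $\mathcal C_l$ first differ from $y$ in digit $i$, and each is at distance at least $a^i/2$ from $y$. Thus
\[
\prod_{y'\in\mathcal C_l\setminus\{y\}}|y-y'|\ge\prod_{i=1}^l(a^i/2)^{2^{l-i}}\ge(a^2/2)^k .
\]
By Lagrange interpolation, a univariate polynomial of degree less than $k$ is bounded on the disc of radius $\omega$ by $(4(\omega+1)/a^2)^k$ times its maximum modulus on $\mathcal C_l$. Apply this in each variable, and round a general $k$ up to a power of two. This gives \eqref{eq:rich} with $\Lambda=(4(\omega+1)/a^2)^{2p}$.
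\end{proof}

\subsection{Exact Readings}

\begin{proposition}
For \eqref{eq:int} and the plan above, suppose a sampled controller with exact readings ensures $x(t)\in\X$ and $\norm{x(t)-\xs(t)}\le\E(t)=Re^{-\beta t}$ for all $d\in\D$ and $t\ge0$. Let $t\ge1$ and $\E(t)\le c$. Then, for $d=0$, we have $N(t)\ge c\,\E(t)^{-1/(s+1)}$ under $(\mathrm H_s)$, and $N(t)\ge c\log^p(1/\E(t))$ under $(\mathrm A_p)$.
\end{proposition}

\begin{proof}
Use the spaces $\V$ from the proof of Theorem~\ref{thm:lower}, with $y(x)=x_2$ under $(\mathrm H_s)$. Their elements do not depend on $x_1$, they satisfy $\vartheta>C_4\E(t)$, and their dimensions have the claimed orders. Let $x^0$ be the trajectory for $d=0$, and suppose $N(t)<\dim\V$. Then there is $\phi\in\V$ with $|\phi|_\V=1$ such that $\int_0^{t'}\phi(x^0)$ vanishes at every reading time $t'\le t$.

Under the same input, the trajectory for $d=\phi\mathbf e_1$ is $x^0(t')+\mathbf e_1\int_0^{t'}\phi(x^0)$. It produces the same readings, so it is the closed-loop trajectory on $[0,t]$. Now \eqref{eq:same} and \eqref{eq:test} give $\vartheta\le[\phi]\le C_4\E(t)$, a contradiction.
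\end{proof}

For $p\ge2$, no bounded average reading rate gives a uniform exponential bound in this example, even for analytic uncertainties. Letting $R\to0$ also shows that no sampled controller attains \eqref{eq:track} here with $\eta=0$.

\section{Conclusions}

For matched uncertainty and plans with margins, the exponential tracking guarantee of \cite{zhao} survives sampling up to an arbitrarily small addition to its prefactor, provided that the initial state is known and that clock and sensor resolution improve exponentially. The Killing condition is not needed. For moving and rich plans, respectively, we determined the growth of the number of readings required by nondegenerate H\"older and analytic classes. A polynomial factor remains open for H\"older classes at the critical rate $\beta=\lambda$. Unmatched uncertainties and adaptation to unknown smoothness are further open problems.

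\end{document}
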